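# Beyond Submodular Max-SAT: Cuts and General Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular Max-SAT asks for an assignment maximizing a monotone submodular function of the satisfied clauses. Feldman, Naor and Schwartz obtained a tight $3/4$-approximation for it using their measured continuous greedy algorithm. We ask what happens when the clauses are replaced by other predicates, such as cut constraints. Here even linear objectives call for semidefinite programming, whose correlated rounding is at odds with the independence on which submodular algorithms rely.

We first consider Submodular Cut Welfare, in which players are split into two teams and each has a submodular utility over its satisfied "same team" and "opposite team" constraints. This problem contains both Submodular Max-SAT and Max-Cut. We show that its approximation threshold is exactly $2/3$. The algorithm uses measured continuous greedy trajectories to steer a semidefinite program. The matching hardness is information-theoretic, and is built from Reed–Muller codes.

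We then allow an arbitrary monotone submodular function of the satisfied constraints. For Submodular Max-Cut we give a $0.57$-approximation. For every Boolean predicate, we prove that the random assignment can be beaten for submodular objectives if and only if it can be beaten for linear ones.

## 1 Introduction

A constraint satisfaction problem usually rewards an assignment with the total weight of the constraints it satisfies. When constraints can substitute for one another, it is natural to replace the total weight with a normalized monotone submodular function $f$. Given a set $\mathcal C$ of constraints over variables $V$, the goal is then to find $\sigma\in\{\pm1\}^V$ maximizing $f(\mathrm{Sat}(\sigma))$, where $\mathrm{Sat}(\sigma)$ is the set of satisfied constraints. Azar, Gamzu and Roth [3] studied this problem for clauses. Feldman, Naor and Schwartz [13] observed that it is then equivalent to choosing one element from each of several pairs, and derived a $3/4$-approximation. This ratio is tight in the value oracle model [21, 22].

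The equivalence is special to clauses, each of which is satisfied by a single literal. For other predicates, two lines of work are relevant. The first treats linear objectives by semidefinite programming, starting with the Max-Cut algorithm of Goemans and Williamson [15]. Its central question is which predicates are *approximation resistant*, *i.e.*, admit no constant improvement over the ratio of a random assignment [2, 16, 19]. The second treats submodular objectives through the multilinear extension [7, 13].

The two lines do not combine directly. Semidefinite rounding gains by correlating the variables, whereas a submodular function loses value when substitutes are positively correlated. Submodular functions of the cut edges have been studied under minimization, as *cooperative cuts* [18], and utilities depending on the neighbors that choose the same item appear in work on network externalities [5, 10]. For maximizing a monotone submodular function of the cut edges, we know of no earlier guarantee beyond the ratio $1/2$ of a random cut.

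### 1.1 Our Results

An *XOR constraint* $e$ on two distinct variables $u,v$ requires $\sigma_u\sigma_v=s_e$. It is a *cut constraint* if $s_e=-1$. These constraints define Submodular Max-2XOR and Submodular Max-Cut. Let $\mathcal C_v$ be the set of constraints containing $v$. In **Submodular Cut Welfare**, the constraints are XOR constraints, every variable $v$ is a player with a normalized monotone submodular utility $f_v$ over $\mathcal C_v$, and
$$f(S)=\sum_{v\in V} f_v(S\cap\mathcal C_v).$$

This problem contains weighted Max-Cut. It also contains Submodular Max-SAT: add a player $o$, and identify the literals of $v$ with the constraints $\sigma_o\sigma_v=\pm1$. Finally, it contains weighted Max-NAE-SAT, because a not-all-equal clause holds exactly when some literal differs from the first one.

#### 1.1.1 A Tight Ratio for Submodular Cut Welfare

**Theorem 1.1.** *For every $\varepsilon>0$, Submodular Cut Welfare has a randomized $(2/3-\varepsilon)$-approximation algorithm whose running time is polynomial in $|V|$ and $1/\varepsilon$.*

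The rounding is Zwick's outward rotation [24] (see also [11]). The difficulty lies in deciding which semidefinite solution to round. From the viewpoint of one player, the rounding is a mixture of product distributions. We connect each of them to two trajectories. One is a measured continuous greedy trajectory, in which every element runs for its own length of time. The other is its mirror image, in the spirit of the descending process of [6]. Marginal values along these trajectories give a direction in which to move the semidefinite solution.

The resulting inequality has the form "value plus a linear term is at least $2/3$ of the optimum". Inequalities of this form underlie non-oblivious local search [14] and recent algorithms for non-monotone objectives [1, 8], and we turn ours into an algorithm by projected gradient ascent [23].

**Theorem 1.2.** *For every $\varepsilon>0$ there is $c>0$ such that every randomized $(2/3+\varepsilon)$-approximation algorithm for Submodular Cut Welfare makes at least $\exp(\exp(\log^c n))$ value queries, for infinitely many $n=|V|$. This holds even when all constraints are cut constraints, and it holds for Submodular Max-Cut as well.*

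Thus the problem is strictly harder than both Submodular Max-SAT and Max-Cut. As in [12, 22], the proof adds a hidden quadratic term to a public function. However, a uniformly random partition cannot serve as the hidden solution, since it would do poorly on the linear part of our instance. We draw the solution from the many nearly perfect cuts of a graph based on the *short code* [4].

#### 1.1.2 General Objectives and Predicates

**Theorem 1.3.** *Submodular Max-2XOR, and in particular Submodular Max-Cut, has a randomized polynomial time $0.57$-approximation algorithm.*

We do not close the gap between $0.57$ and $2/3$ for these general objectives.

Next, let $P$ be a Boolean predicate depending on all of its $k$ inputs, and let $\rho$ be the fraction of inputs it accepts. In Max-CSP($P$), every constraint applies $P$ to literals of $k$ distinct variables. A random assignment is a $\rho$-approximation, also for submodular objectives.

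**Theorem 1.4.** *For every $k$ there is $c_k>0$ with the following property. Any $\alpha$-approximation algorithm for weighted Max-CSP($P$), with $\alpha\ge\rho$, yields a randomized $(\rho+c_k(\alpha-\rho))$-approximation algorithm for Submodular Max-CSP($P$). The reduction makes $|\mathcal C|$ value queries and at most one call to the given algorithm.*

Linear functions are submodular, so $P$ is approximation resistant for submodular objectives if and only if it is so for linear ones. For example, the $3/4$ barrier for Submodular Max-SAT disappears when every clause has exactly two literals, by [15]. Table 1 summarizes the results.

**Table 1: Main results.**

| Problem | This Paper | Previous Result* | Hardness** |
|---|---|---|---|
| Submodular Cut Welfare | $2/3-\varepsilon$ | $1/2$ | $2/3$ |
| Submodular Max-Cut and Max-2XOR | $0.57$ | $1/2$ | $2/3$ |
| Submodular Max-E2SAT | $3/4+\Omega(1)$ | $3/4$ | – |
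| Submodular Max-CSP($P$), non-resistant $P$ | $\rho+\Omega(1)$ | $\rho$ | – |

\* The random assignment. \*\* Proved here, in the value oracle model.

## 2 Preliminaries

Unless stated otherwise, $f:2^{\mathcal N}\to\mathbb R^+$ is normalized, monotone and submodular. We write $f(A\mid B)=f(A\cup B)-f(B)$. The multilinear extension $F(z)$ is the expected value of $f$ on a set containing each element $e$ independently with probability $z_e$.

All functions, including the utilities $f_v$, are given by value oracles. Constraints that are identical as Boolean functions are merged into one element, which preserves monotonicity and submodularity. We denote by $OPT$ the set of constraints satisfied by an optimal assignment. As is customary, we treat Gaussian sampling and semidefinite programming as exact.

A *base* of $f$ is a vector $\ell\ge0$ with $\ell(S)\le f(S)$ for every $S$, and $\ell(\mathcal N)=f(\mathcal N)$. The marginal values along any ordering form a base [9]. Hence every set $S$ has a base that is *tight* on it, *i.e.*, $\ell(S)=f(S)$. For every base $\ell$ and random set $R$,
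$$\mathbb E[f(R)]\ge\sum_e\Pr[e\in R]\,\ell_e. \tag{1}$$

**Theorem 2.1** (Lovász [20])**.** *Let $d$ be a submodular function, not necessarily monotone, and let $R$ be a random set with marginals $p_e$. Then $\mathbb E[d(R)]\ge\int_0^1d(\{e:p_e\ge s\})\,ds$.*

We also use the two basic inequalities of local search (see, *e.g.*, [7]), both immediate from submodularity. If $\mathcal N$ is partitioned into blocks $\mathcal N_i$ and $R$ is a union of blocks, then for every $S$,
$$f(R\cup S)\le f(R)+\sum_{i:\mathcal N_i\not\subseteq R}f(S\cap\mathcal N_i\mid R), \tag{2}$$
$$f(R\cap S)\le f(R)-\sum_{i:\mathcal N_i\subseteq R}f\big(\mathcal N_i\mid R\setminus(\mathcal N_i\setminus S)\big). \tag{3}$$
Taking expectations with singleton blocks, and using (1), gives the following.

**Observation 2.2.** *For every $z\in[0,1]^{\mathcal N}$, set $S$ and base $\ell$,*
$$F(z)+\sum_{e\in S}(1-z_e)\partial_eF(z)\ge\ell(S),\qquad F(z)-\sum_{e\notin S}z_e\partial_eF(z)\ge\sum_{e\in S}z_e\ell_e.$$

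**Observation 2.3.** *Let $f$ be defined on XOR constraints that all contain $v$. Fix $\sigma_v$, let the other variables be independent, and let $y_e=\Pr[e\in\mathrm{Sat}(\sigma)]$. Then $\mathbb E[f(\mathrm{Sat}(\sigma))]\ge F(y)$.*

*Proof.* The constraints are independent, except for opposite constraints $e,e'$ on the same two variables, of which exactly one holds. Make such pairs independent one at a time. Given the set $S$ of other chosen constraints, this lowers the expectation by $y_ey_{e'}[f(S+e)+f(S+e')-f(S+e+e')-f(S)]\ge0$. □

## 3 An Algorithm for Submodular Cut Welfare

In this section we prove Theorem 1.1. The relaxation is the convex set $\mathcal P\subseteq[0,1]^{\mathcal C}$ of all vectors $x_e=(1+s_eX_{uv})/2$, where $X$ is positive semidefinite with unit diagonal. It contains $\mathbf 1_{OPT}$.

Given a function $f$ and vectors $x\in[0,1]^{\mathcal N}$, $y\in(0,1)^{\mathcal N}$, define two trajectories that start at $y$:
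$$z^-_e(s)=\max\{0,\,1-(1-y_e)\exp(x_es)\},\qquad z^+_e(s)=\min\{1,\,y_e\exp((1-x_e)s)\}.$$
The first is the measured continuous greedy with the constant direction $x$, run backwards. We associate with them the weights
$$w^-_e=\int_0^\infty e^{-s}\,\mathbf 1[z^-_e>0]\,(1-z^-_e)\,\partial_eF(z^-)\,ds,\qquad w^+_e=\int_0^\infty e^{-s}\,\mathbf 1[z^+_e<1]\,z^+_e\,\partial_eF(z^+)\,ds.$$
Let $\lambda=\frac9{2\pi}-1\approx0.432$ and $w(f,x,y)=\lambda w^-+(1-\lambda)w^+$. Below, $\Phi$ is the standard normal distribution function.

**Algorithm 1: Measured Gaussian Rounding**

1. Set $W\leftarrow\max_ef(\{e\})$, $J\leftarrow\lceil(|\mathcal C|/\varepsilon)^2\rceil$, $\eta\leftarrow1/(W\sqrt J)$ and $x^1\leftarrow(\frac12,\dots,\frac12)$.
2. For $j=1,\dots,J$:
   - Draw $Z\sim N(0,X)$, where $X$ is a matrix witnessing $x^j\in\mathcal P$.
   - Independently for every $v$, set $\sigma^j_v=1$ with probability $\Phi(Z_v)$, and $\sigma^j_v=-1$ otherwise.
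   - For every $v$ and every $e\in\mathcal C_v$, with other variable $u$, set $y^v_e\leftarrow\Phi(s_e\sigma^j_vZ_u)$.
   - Let $\hat w^j$ be an unbiased estimate of $\sum_v w(f_v,x^j|_{\mathcal C_v},y^v)$.
   - Let $x^{j+1}$ be the Euclidean projection of $x^j+\eta\hat w^j$ onto $\mathcal P$.
3. Return the best of $\sigma^1,\dots,\sigma^J$.

**Remarks**

- To estimate the term of $v$, sample a trajectory, an exponential time $s$, and one random set for the partial derivatives. This gives $0\le\hat w^j_e\le f(\{e\})\le W$.
- Every single constraint is satisfiable, so $W\le f(OPT)$. We may assume $W>0$.

### 3.1 Analysis of One Iteration

For $x\in[0,1]$ and $y\in(0,1)$, let
$$\alpha^-(x,y)=1-(1-y)^{1/x},\qquad \alpha^+(x,y)=y+\frac{1-x}{x}\big(y-y^{1/(1-x)}\big),$$
extended by continuity to $x\in\{0,1\}$. Let $\alpha=\lambda\alpha^-+(1-\lambda)\alpha^+$. The first lemma gives every element a guarantee that depends only on its own two coordinates.

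**Lemma 3.1.** *For every set $S$, base $\ell$ and choice of sign,*
$$F(y)+\langle w^\pm,\mathbf 1_S-x\rangle\ge\sum_{e\in S}\alpha^\pm(x_e,y_e)\,\ell_e.$$

*Proof.* Both trajectories are continuous and piecewise smooth, so each satisfies
$$F(y)=\int_0^\infty e^{-s}\Big[F(z(s))-\frac{d}{ds}F(z(s))\Big]ds.$$

For $z=z^-$, let $A_s=\{e:z_e(s)>0\}$. Then $\frac d{ds}F(z)=-\sum_{e\in A_s}x_e(1-z_e)\partial_eF(z)$. The terms containing $x$ cancel, and the left hand side of the lemma equals
$$\int_0^\infty e^{-s}\Big[F(z)+\sum_{e\in S\cap A_s}(1-z_e)\partial_eF(z)\Big]ds\ \ge\ \int_0^\infty e^{-s}\ell(S\cap A_s)\,ds,$$
by Observation 2.2. Element $e$ leaves $A_s$ at time $-\ln(1-y_e)/x_e$, so its coefficient is $\alpha^-(x_e,y_e)$.

For $z=z^+$, let $A_s=\{e:z_e(s)<1\}$. Then $\frac d{ds}F(z)=\sum_{e\in A_s}(1-x_e)z_e\partial_eF(z)$, and the left hand side equals
$$\int_0^\infty e^{-s}\Big[F(z)-\sum_{e\in A_s\setminus S}z_e\partial_eF(z)\Big]ds\ \ge\ \sum_{e\in S}\ell_e\int_0^\infty e^{-s}z_e(s)\,ds,$$
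by Observation 2.2 and $\partial_eF\ge0$. Splitting the last integral at $-\ln y_e/(1-x_e)$ shows that it equals $\alpha^+(x_e,y_e)$. □

The next lemma is an inequality in one real variable, proved in Appendix A. Equality holds at $x=1/2$ and $x=1$, and $\lambda$ is chosen to make the derivative vanish at $x=1/2$.

**Lemma 3.2.** *Let $x\in[0,1]$, and let $G,G'$ be jointly Gaussian standard variables with correlation $2x-1$. Then $\mathbb E[2\Phi(G')\,\alpha(x,\Phi(G))]\ge2/3$.*

**Corollary 3.3.** *For every $j$, $\ \mathbb E\big[f(\mathrm{Sat}(\sigma^j))+\langle\hat w^j,\mathbf 1_{OPT}-x^j\rangle\big]\ge\frac23f(OPT)$.*

*Proof.* Condition on the previous iterations and omit the index $j$. Fix a player $v$ and a base $\ell$ of $f_v$ that is tight on $S=OPT\cap\mathcal C_v$. Given $Z$ and $\sigma_v$, the other variables are independent, and $e\in\mathcal C_v$ holds with probability $y^v_e$. By Observation 2.3 and Lemma 3.1, the contribution of $v$ to the left hand side is at least $\sum_{e\in S}\ell_e\,\mathbb E[\alpha(x_e,y^v_e)]$.

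By the symmetry $Z\mapsto-Z$, the two values of $\sigma_v$ contribute equally to this expectation. Hence
$$\mathbb E[\alpha(x_e,y^v_e)]=\mathbb E\big[2\Phi(Z_v)\,\alpha(x_e,\Phi(s_eZ_u))\big].$$
The correlation of $Z_v$ and $s_eZ_u$ is $2x_e-1$. By Lemma 3.2, player $v$ contributes at least $\frac23f_v(S)$, and it remains to sum over the players. □

### 3.2 Analysis of the Main Loop

**Lemma 3.4.** $\sum_{j=1}^J\langle\hat w^j,\mathbf 1_{OPT}-x^j\rangle\le\varepsilon J\cdot f(OPT)$.

*Proof.* Projection does not increase the distance to $\mathbf 1_{OPT}\in\mathcal P$. Thus
$$\|x^{j+1}-\mathbf 1_{OPT}\|^2\le\|x^j-\mathbf 1_{OPT}\|^2-2\eta\langle\hat w^j,\mathbf 1_{OPT}-x^j\rangle+\eta^2|\mathcal C|W^2.$$
Telescoping bounds the sum by $|\mathcal C|/(2\eta)+\eta J|\mathcal C|W^2/2=|\mathcal C|W\sqrt J\le\varepsilon JW$. □

Theorem 1.1 follows by averaging Corollary 3.3 over $j$ and applying Lemma 3.4.

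## 4 Hardness of Submodular Cut Welfare

In this section we prove Theorem 1.2. The instance has a linear part that rewards giving nearby points the same label, and a coverage part that rewards giving them different labels. These demands limit every assignment to $2/3$. We then add a term, invisible to the algorithm, that lets one assignment collect almost all of both rewards.

### 4.1 The Construction

Fix $0<\varepsilon\le1/10$ and let $L=e/\varepsilon^2$. Choose an integer $m$ such that $q=L/m\le1/8$ and $\kappa=(1+3q^2)^m\le1+\varepsilon$. Then choose an integer $d$ such that $p=2^{-d}$ satisfies
$$4me^Lp^{1/4}\le\varepsilon. \tag{4}$$
These parameters are constants, while $N=2^r$ tends to infinity.

Let $B$ be the set of functions $\mathbb F_2^r\to\mathbb F_2$ of degree at most $d$, so that $|B|\le2^{(r+1)^d}$. Associate with $a\in B$ the unit vector $v_a=(-1)^a/\sqrt N\in\mathbb R^N$. Let $Q$ be the symmetric transition matrix of the walk $a\mapsto a+\mathbf 1_A$, where $A$ is a uniformly random affine subspace of codimension $d$.

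For a standard Gaussian vector $u\in\mathbb R^N$, define
$$\theta(a)=\frac{\langle u,v_a\rangle}{2\sqrt p},\qquad \Xi(a,a')=Q(a,a')\sin(\theta(a')-\theta(a)).$$
Adjacent $a,a'$ have $\|v_a-v_{a'}\|^2=4p$, so $\theta(a')-\theta(a)$ is a standard Gaussian. The matrix $\Xi$ is antisymmetric and $|\Xi|\le Q$. All matrix inequalities in this section are entrywise.

Let $Y=B^m$. Take independent copies $u_1,\dots,u_m$ of $u$, with corresponding $\theta_i$ and $\Xi_i$. Put $M=(1-q)I+qQ$ and
$$K=\kappa^{-1}(M^2+3q^2Q^2)^{\otimes m},\qquad T^\pm=\bigotimes_{i=1}^m(M\pm q\Xi_i),\qquad \Gamma=T^+-T^-.$$
The matrix $K$ is symmetric, stochastic and positive semidefinite, and it does not depend on the $u_i$. We write $(y,y')\sim K$ when $y$ is uniform and $y'$ is drawn from row $y$. The matrices $T^\pm$ are non-negative, with row sums at most $(1+q)^m\le e^L$.

Let $Y^*$ be the set of $z\in Y$ with $|\langle u_i,v_{z_i}\rangle|\le p^{-1/4}$ for all $i$, and let $\psi(b)=\frac12\max\{0,|b|-\varepsilon\}^2$. For $S\subseteq Y$, define
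$$\phi_0(S)=\Pr_{(y,y')\sim K}[y\in S\text{ or }y'\in S],\qquad \Psi(S)=\frac1{\kappa|Y|}\sum_{z\in Y^*}\psi\big((\Gamma\mathbf 1_S)(z)\big).$$
The *public* function is $\phi_0$, and the *hidden* function is $\phi=\phi_0+\Psi$. Both are normalized and bounded by $1+e^{2L}$.

### 4.2 Analysis of the Hidden Function

**Lemma 4.1.** *The function $\phi$ is submodular.*

*Proof.* Since $\Xi_i$ is antisymmetric,
$$(M\pm q\Xi_i)^{\top}(M\pm q\Xi_i)=(1-q)^2I+2q(1-q)Q+q^2(Q\mp\Xi_i)(Q\pm\Xi_i)\le M^2+3q^2Q^2.$$
Hence $(T^\pm)^\top T^\pm\le\kappa K$.

Consider second differences with respect to distinct $y,y'\notin S$. That of $\phi_0$ is $-2K_{yy'}/|Y|$. The function $\psi$ is convex with a $1$-Lipschitz derivative, so that of $\Psi$ is at most
$$\frac1{\kappa|Y|}\sum_z\max\{0,\Gamma_{zy}\Gamma_{zy'}\}\le\frac1{\kappa|Y|}\sum_z\big(T^+_{zy}T^+_{zy'}+T^-_{zy}T^-_{zy'}\big)\le\frac{2K_{yy'}}{|Y|}.\qquad\square$$

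The next two lemmata show that a fixed query does not see $\Psi$.

**Lemma 4.2.** *Fix $a\in B$ and $x:B\to[0,1]$. With probability at least $1-2e^{-\sqrt pN/2}$,*
$$|(\Xi x)(a)|\le\sqrt p\,|\langle u,v_a\rangle|+p^{1/4}.$$

*Proof.* Let $b_A$ be the coordinate-wise product of $v_a$ and $(p\mathbf 1-\mathbf 1_A)/\sqrt p$. Then
$$\theta(a+\mathbf 1_A)-\theta(a)=\langle u,b_A\rangle-\sqrt p\,\langle u,v_a\rangle.$$
It therefore suffices to show that $H(u)=\mathbb E_A[x(a+\mathbf 1_A)\sin\langle u,b_A\rangle]$ has absolute value at most $p^{1/4}$ with the stated probability.

The affine group is $2$-transitive and $|A|=pN$ is constant. Hence the covariance matrix of $\mathbf 1_A$ has diagonal entries $p(1-p)$ and off-diagonal entries $-p(1-p)/(N-1)$. Its norm is $p(1-p)N/(N-1)\le p$. It follows that $\mathbb E_A\langle h,b_A\rangle^2\le\|h\|^2/N$ for every $h$, and so $H$ is $N^{-1/2}$-Lipschitz. It is also odd, and thus has mean zero. Gaussian concentration gives $\Pr[|H|>p^{1/4}]\le2e^{-\sqrt pN/2}$. □

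**Lemma 4.3.** *For every fixed $S\subseteq Y$, $\Pr[\Psi(S)\ne0]\le e^{-\Omega(N)}$. Moreover, $\phi$ is monotone with probability $1-o(1)$.*

*Proof.* Replace the factors of $T^-$ by those of $T^+$, one at a time. This gives
$$(\Gamma\mathbf 1_S)(z)=\sum_{i=1}^m2q\,(\Xi_ix_i)(z_i),$$
where $x_i:B\to[0,e^L]$ depends only on $S$, $z$ and the vectors $u_j$ with $j\ne i$. Condition on these vectors and apply Lemma 4.2 to $e^{-L}x_i$. By a union bound over $z$ and $i$, except with probability $2m|Y|e^{-\sqrt pN/2}=e^{-\Omega(N)}$, every $z\in Y^*$ has
$$|(\Gamma\mathbf 1_S)(z)|\le4Le^Lp^{1/4}\le\varepsilon.$$
In this case $\Psi(S)=0$.

In particular, with probability $1-o(1)$ we have $\Psi(Y-y)=0$ for all $y$. Then $\phi(Y)\ge\phi(Y-y)$ for all $y$, and submodularity implies monotonicity. □

We now define the hidden solution. Let $\Theta(y)=\sum_i\theta_i(y_i)$ and $\beta=\pi\sqrt e/(2L)$, and let $\vartheta$ be an independent uniform angle. Put
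$$\chi(y)=\operatorname{sign}\sin(\beta\Theta(y)+\vartheta),\qquad O=\{y:\chi(y)=1\}.$$
We use two facts: $\beta\sqrt L/\pi=\varepsilon/2$, and the signs of $\sin(s+\vartheta)$ and $\sin(s'+\vartheta)$ differ with probability at most $|s-s'|/\pi$.

**Lemma 4.4.** *Over the choice of $\chi$ and $(y,y')\sim K$, $\ \Pr[\chi(y)\ne\chi(y')]\le\varepsilon$.*

*Proof.* In each coordinate, $K$ takes one step of $Q$ with probability at most $2q$, two steps with probability at most $4q^2$, and otherwise none. The $u_i$ are independent, so
$$\mathbb E[(\Theta(y)-\Theta(y'))^2]\le m(2q+16q^2)\le4L.$$
The probability is therefore at most $2\beta\sqrt L/\pi=\varepsilon$. □

**Lemma 4.5.** $\mathbb E[\phi(O)]=\mathbb E[\phi(Y\setminus O)]\ge1-4\varepsilon$.

*Proof.* The equality follows by shifting $\vartheta$ by $\pi$. Since $\mathbb E[\phi_0(O)]\ge1/2$, it remains to bound $\mathbb E[\Psi(O)]$.

Fix $z\in Y$, and weight each pair $((u_i)_i,y)$ by the Gaussian density times $T^\pm_{zy}$. As $\mathbb E[\Xi_i]=0$, this is a probability measure, and it is a product over $i$. Under it, $\theta_i(y_i)-\theta_i(z_i)$ is zero with probability $1-q$. Otherwise it has density $(1\pm\sin t)\Phi'(t)$, whose mean is $\pm e^{-1/2}$ and whose second moment is $1$. Hence $\beta(\Theta(y)-\Theta(z))$ has mean $\pm\pi/2$ and variance at most $\beta^2L$.

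Let $c(z)=\operatorname{sign}\cos(\beta\Theta(z)+\vartheta)$. Under the weighted measure, $\chi(y)=\pm c(z)$ except with probability at most $\varepsilon/2$. In terms of the original measure, this says
$$\mathbb E[\pm c(z)\,(T^\pm\chi)(z)]\ge1-\varepsilon.$$
Averaging over $\vartheta$ shows that $\mathbb E[c(z)(\Gamma\mathbf 1)(z)]=0$. Since $\mathbf 1_O=(\mathbf 1+\chi)/2$, we obtain $\mathbb E|(\Gamma\mathbf 1_O)(z)|\ge1-\varepsilon$.

We always have $|(\Gamma\mathbf 1_O)(z)|\le e^L$, and Chebyshev's inequality gives $\Pr[z\notin Y^*]\le m\sqrt p$. By (4),
$$\mathbb E\big[\mathbf 1[z\in Y^*]\cdot\max\{0,|(\Gamma\mathbf 1_O)(z)|-\varepsilon\}\big]\ge1-3\varepsilon.$$
Jensen's inequality now yields $\mathbb E[\Psi(O)]\ge(1-3\varepsilon)^2/(2\kappa)\ge1/2-4\varepsilon$. □

### 4.3 The Welfare Instance

Let $V=Y\times\{1,2\}$, with a cut constraint on every pair of players. Give the pair $\{(y,1),(y',2)\}$ weight $K_{yy'}/|Y|$, and all other pairs weight zero. Denote this weight function, of total mass one, by $\omega$.

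For $S\subseteq\mathcal C_v$, let $U_j\subseteq Y$ consist of the points $y$ such that $S$ contains the constraint between $v$ and $(y,j)$. The *hidden instance* has utilities
$$f_v(S)=\frac{\omega(S)}6+\frac{\phi(U_1)+\phi(U_2)}{3|V|}.$$
The *public instance* uses $\phi_0$ in place of $\phi$.

**Lemma 4.6.** *Every assignment has value at most $2/3$ in the public instance. The expected optimum of the hidden instance is at least $1-4\varepsilon$.*

*Proof.* View $\sigma$ as a pair of functions $\sigma_1,\sigma_2$ on $Y$, and let $\mu$ be its average over $V$. Inner products below are averages over $Y$. The linear terms sum to $\frac16(1-\langle\sigma_1,K\sigma_2\rangle)$. For player $v$, the set $U_j$ has indicator $(1-\sigma_v\sigma_j)/2$, and therefore
$$\phi_0(U_j)=\tfrac34-\tfrac12\sigma_v\langle\mathbf 1,\sigma_j\rangle-\tfrac14\langle\sigma_j,K\sigma_j\rangle.$$
Summing, the public value of $\sigma$ is
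$$\tfrac23-\tfrac13\mu^2-\tfrac1{12}\langle\sigma_1+\sigma_2,K(\sigma_1+\sigma_2)\rangle\le\tfrac23.$$

In the hidden instance take $\sigma_1=\chi$ and $\sigma_2=-\chi$. Every player has $\{U_1,U_2\}=\{O,Y\setminus O\}$. By Lemmata 4.4 and 4.5, the expected value is at least $\frac13(1-\varepsilon)+\frac23(1-4\varepsilon)$. □

*Proof of Theorem 1.2.* Consider an algorithm making at most $e^{\sqrt N}$ queries to the functions $f_v$ or to $f$. Fix its random bits and run it on the public instance. Its queries and its output involve $O(|V|e^{\sqrt N})$ fixed subsets of $Y$. By Lemma 4.3, with probability $1-o(1)$ the function $\Psi$ vanishes on all of them. In this event, the algorithm behaves identically on the hidden instance and obtains at most $2/3$.

Restrict to the event that $\phi$ is monotone, and recall that all values are bounded by a constant. The expected value obtained is at most $2/3+o(1)$, while the expected optimum is at least $1-4\varepsilon-o(1)$. Finally, $\log|V|=O(r^d)$, so $\sqrt N\ge\exp(\log^{1/(2d)}|V|)$ for large $r$. Rescaling $\varepsilon$ completes the proof. □

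## 5 General Submodular Objectives

In this section we prove Theorems 1.3 and 1.4. For a uniformly random $\sigma$, let
$$\gamma(f)=\mathbb E[f(\mathrm{Sat}(\sigma))]-\rho f(\mathcal C).$$
By (1), $\gamma(f)\ge0$. A random assignment has expected value at least $\rho f(OPT)+\gamma(f)$. We show that if $\gamma(f)$ is small, then $f$ is close to a linear function.

### 5.1 Separating Blocks

Partition $\mathcal N$ into blocks $\mathcal N_i$, and let $R_t$ contain each block independently with probability $t$. Define
$$\tilde f(S)=\sum_i\int_0^1\mathbb E[f(S\cap\mathcal N_i\mid R_t\setminus\mathcal N_i)]\,dt.$$
For singleton blocks, this is the linear function given by the Shapley values. In general, $\tilde f$ is normalized, monotone, submodular and additive across the blocks. If $f$ is additive across some other partition, then so is $\tilde f$.

**Lemma 5.1.** *Let $\Delta=\mathbb E[f(R_{1/2})]-f(\mathcal N)/2$. Then $\tilde f(\mathcal N)=f(\mathcal N)$, and for every $S$,*
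$$f(S)-(1+2\ln2)\Delta\le\tilde f(S)\le f(S).$$

*Proof.* Order the blocks uniformly at random. Then $\tilde f(S)$ is the expected sum of the marginal values of $S\cap\mathcal N_i$ given all earlier blocks. Submodularity gives the upper bound, with equality for $S=\mathcal N$.

Let $a(t)=\sum_i\mathbb E[f(S\cap\mathcal N_i\mid R_t\setminus\mathcal N_i)]$ and $h(t)=\mathbb E[f(R_t)]$. The derivative $h'(t)=\sum_i\mathbb E[f(\mathcal N_i\mid R_t\setminus\mathcal N_i)]$ is non-increasing. Take expectations in (2) and (3), and apply (1) with a base tight on $S$:
$$h+(1-t)a\ge(1-t)f(S)+tf(\mathcal N),\qquad h-t(h'-a)\ge tf(S).$$
In terms of the concave function $b(t)=h(t)-tf(\mathcal N)$, these read
$$a\ge f(S)-\frac b{1-t},\qquad a\ge f(S)+b'-\frac bt.$$
Integrate the first over $[0,1/2]$ and the second over $[1/2,1]$. Since $b(1)=0$ and $b(1/2)=\Delta$,
$$\tilde f(S)\ge f(S)-\Delta-\int_0^{1/2}\frac{b(t)+b(1-t)}{1-t}\,dt.$$
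By concavity the numerator is at most $2\Delta$. □

### 5.2 Submodular Max-2XOR

*Proof of Theorem 1.3.* Order the variables, and let block $\mathcal N_i$ consist of the constraints between the $i^{th}$ variable and earlier ones.

We claim that $\mathbb E[f(R_{1/2})]\le\mathbb E[f(\mathrm{Sat}(\sigma))]$. Going from the last block to the first, replace $\mathrm{Sat}(\sigma)\cap\mathcal N_i$ with $R_{1/2}\cap\mathcal N_i$. Given the earlier variables and the already replaced blocks, the former is uniform over two complementary subsets of $\mathcal N_i$. The latter is uniform over $\{\varnothing,\mathcal N_i\}$. By submodularity no replacement increases the expectation. Thus Lemma 5.1 applies with $\Delta\le\gamma(f)$.

Observation 2.3, applied to each block of $\tilde f$, shows that the multilinear extension of $\tilde f$ at $(\frac12,\dots,\frac12)$ is at most $\mathbb E[\tilde f(\mathrm{Sat}(\sigma))]\le\mathbb E[f(\mathrm{Sat}(\sigma))]$. Hence Lemma 5.1 applies to $\tilde f$ and singleton blocks, again with $\Delta\le\gamma(f)$. We obtain a non-negative linear function $\ell\le f$ with
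$$\ell(OPT)\ge f(OPT)-4.78\,\gamma(f).$$

Each $\ell_e$ is the expectation of a marginal value in $[0,f(OPT)]$. Polynomially many samples therefore estimate $\ell$ with expected total absolute error at most $0.001f(OPT)$. Run the $0.878$-approximation of [15], which applies to XOR constraints of both signs, on the estimated weights. Return the better of its output and a random assignment.

If $\gamma(f)\ge0.07f(OPT)$, the random assignment has expected value at least $0.57f(OPT)$. Otherwise $\ell(OPT)\ge0.665f(OPT)$, and the first candidate has expected value at least $(0.878\cdot0.665-0.002)f(OPT)\ge0.57f(OPT)$. □

### 5.3 Arbitrary Predicates

For $A\subseteq V$, let $\mathcal C_A$ be the set of constraints containing a variable of $A$. Given a base $\ell$, the function $d=f-\ell$ is non-negative and submodular, and $\mathbb E[d(\mathrm{Sat}(\sigma))]=\gamma(f)$. In particular,
$$d(S\cup S'),\ d(S\cap S')\ \le\ d(S)+d(S'). \tag{5}$$
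We bound $d$ first on the sets $\mathcal C_A$, and eventually on all sets.

**Lemma 5.2.** *For every base $\ell$ and $A\subseteq V$, $\ f(\mathcal C_A)-\ell(\mathcal C_A)\le2\cdot4^k\gamma(f)$.*

*Proof.* Obtain $\sigma'$ from $\sigma$ by resampling the variables of $A$, and let $R=\mathrm{Sat}(\sigma)\cup\mathrm{Sat}(\sigma')$. By (5), $\mathbb E[d(R)]\le2\gamma(f)$. A constraint outside $\mathcal C_A$ belongs to $R$ with probability $\rho$. A constraint in $\mathcal C_A$ depends on a resampled variable, so it belongs to $R$ with probability at least $\rho+4^{-k}$. By Theorem 2.1, $\mathbb E[d(R)]\ge4^{-k}d(\mathcal C_A)$. □

**Lemma 5.3.** *Suppose $V$ is partitioned into $V_1,\dots,V_k$, and every constraint has one variable in each part. Then $f(S)+f(\mathcal C\setminus S)\le f(\mathcal C)+O_k(\gamma(f))$ for every $S$.*

*Proof.* Let $f_0=f$, and obtain $f_j$ from $f_{j-1}$ by Lemma 5.1 with the blocks $\{\mathcal C_v\}_{v\in V_j}$. Since $f_j\le f$ and $f_j(\mathcal C)=f(\mathcal C)$, we have $\gamma(f_j)\le\gamma(f)$.

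In step $j$, the set $R_{1/2}$ equals $\mathcal C_A$ for a uniformly random $A\subseteq V_j$. Every base of $f_{j-1}$ has expected value $f(\mathcal C)/2$ on it. Lemma 5.2 thus gives $\Delta\le2\cdot4^k\gamma(f)$, and consequently $f\le f_k+O_k(\gamma(f))$.

The function $f_k$ is additive across the groups $D$ of constraints having the same variables, and $|D|\le k!\,2^k$. Let $\ell$ be a base of $f_k$ and $d=f_k-\ell$. Then $\sum_D\mathbb E[d(\mathrm{Sat}(\sigma)\cap D)]\le\gamma(f)$.

The constraints in $D$ are distinct and have equally many satisfying assignments, so none implies another. Hence, for $e\in D$, the set $\{e\}$ is the intersection of the sets $\mathrm{Sat}(\sigma)\cap D$ over the assignments to its $k$ variables that satisfy $e$. By (5),
$$d(\{e\})\le2^k\,\mathbb E[d(\mathrm{Sat}(\sigma)\cap D)].$$
Using (5) again, $d(S)\le k!\,4^k\gamma(f)$ for every $S$. Thus $f(S)\le\ell(S)+O_k(\gamma(f))$. Add this inequality for $S$ and its complement. □

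**Corollary 5.4.** *There is $b_k$, depending only on $k$, such that for every instance, base $\ell$ and set $S$, $\ f(S)-\ell(S)\le b_k\gamma(f)$.*

*Proof.* Let $d=f-\ell$. For a partition $V_1,\dots,V_k$ of $V$, let $\mathcal C'=\bigcap_j\mathcal C_{V_j}$ be the set of constraints with one variable in each part. By Lemma 5.2 and (5), $d(\mathcal C')=O_k(\gamma(f))$.

Submodularity gives
$$f(\mathrm{Sat}(\sigma))\ge f(\mathrm{Sat}(\sigma)\cap\mathcal C')+f(\mathrm{Sat}(\sigma)\mid\mathcal C').$$
By (1), the last term has expectation at least $\rho f(\mathcal C\mid\mathcal C')$. Therefore $\gamma(f|_{\mathcal C'})\le\gamma(f)$. Applying Lemma 5.3 to this restriction,
$$d(S\cap\mathcal C')\le d(S\cap\mathcal C')+d(\mathcal C'\setminus S)\le d(\mathcal C')+O_k(\gamma(f))=O_k(\gamma(f)).$$

Let $\ell'$ be a base of $f$ tight on $S$. Then $(\ell'-\ell)(S\cap\mathcal C')\le d(S\cap\mathcal C')$. For a uniformly random partition, the left hand side has expectation $(k!/k^k)(f(S)-\ell(S))$, and the corollary follows. □

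*Proof of Theorem 1.4.* Compute a base $\ell$ from an arbitrary ordering, using $|\mathcal C|$ queries. With probability $c_k=1/(b_k+1)$, run the given algorithm with the weights $\ell$. By Corollary 5.4, its output has expected value at least
$$\alpha\,\ell(OPT)\ge\alpha f(OPT)-b_k\gamma(f).$$
Otherwise, return a random assignment, whose expected value is at least $\rho f(OPT)+\gamma(f)$. The terms containing $\gamma(f)$ cancel. □

## References

[1] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[2] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.

[3] Y. Azar, I. Gamzu, and R. Roth. Submodular Max-SAT. In *ESA*, 2011.

[4] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.

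[5] A. Bhalgat, S. Gollapudi, and K. Munagala. Mechanisms and allocations with positive network externalities. In *EC*, 2012.

[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[8] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[10] S. R. Etesami. Maximizing social welfare subject to network externalities: A unifying submodular optimization approach. arXiv:2102.08915.

[11] U. Feige and M. Langberg. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.

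[12] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[13] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[15] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[16] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] S. Jegelka and J. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Math. Program.*, 2017.

[19] S. Khot, M. Tulsiani, and P. Worah. A characterization of approximation resistance. arXiv:1305.5500.

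[20] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[21] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[22] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[24] U. Zwick. Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. In *STOC*, 1999.

## Appendix

## A Proof of Lemma 3.2

By bounded convergence we may assume $0<x<1$. Let $\tau=2x-1$ and $a(t)=\alpha(x,t)$. Let $\delta=\frac16-\frac1{2\pi}$, so that $0.0075<\delta<0.0076$ and $\lambda=\frac12-9\delta$.

Expand the odd function $g=2\Phi-1$ as $\sum_{j\text{ odd}}g_jH_j$ in the orthonormal Hermite basis. We use the standard identity $\mathbb E[H_j(G')\mid G]=\tau^jH_j(G)$ [17]. The value $g(s)$ is the expected sign of $s$ plus a standard Gaussian. Thus the hyperplane rounding formula [15] gives
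$$h(\tau):=\sum_jg_j^2\tau^j=\mathbb E[g(G)g(G')]=\tfrac2\pi\arcsin(\tau/2).$$
In particular, $h(1)=\frac13$, $h'(1)=\frac2{\pi\sqrt3}$ and $h''(1)=\frac2{3\pi\sqrt3}$.

Let $\zeta=\sum_jg_j(\tau^j-\tau)H_j$, so that $\mathbb E[2\Phi(G')\mid G]=1+\tau g(G)+\zeta(G)$. Let
$$r(t)=\tfrac12\big(a(t)-a(1-t)\big)-\big(t-\tfrac12\big).$$
Since $\zeta$ is odd and $\Phi(G)$ is uniform on $[0,1]$, the expectation in the lemma equals $E_1+E_2+E_3$, where
$$E_1=\int_0^1(1+\tau(2t-1))\,a(t)\,dt,\qquad E_2=\tfrac12\mathbb E[\zeta(G)g(G)],\qquad E_3=\mathbb E[\zeta(G)\,r(\Phi(G))].$$

**Lemma A.1.** $E_1\ge\frac23+(1-\tau)(\delta\tau+0.042\tau^2)$.

*Proof.* The density $1+\tau(2t-1)$ has mean $(3+\tau)/6$. Under it, $(1-t)^{1/x}$ has mean $\frac{2(1+\tau)}{(2+\tau)(3+\tau)}$, and $t^{1/(1-x)}$ has mean $\frac{2(1-\tau)}{(2-\tau)(3-\tau)}$. Hence the means of $\alpha^-$ and $\alpha^+$ are, respectively,
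$$\frac23-\frac{\tau(1-\tau)}{3(2+\tau)(3+\tau)}\qquad\text{and}\qquad\frac23+\frac{\tau(1-\tau)}{3(2-\tau)(3-\tau)}.$$
Combining them with the coefficients $\frac12-9\delta$ and $\frac12+9\delta$ gives
$$E_1=\frac23+(1-\tau)\Big[\delta\tau+\tau^2\cdot\frac{5/3+\delta\tau(19-\tau^2)}{(4-\tau^2)(9-\tau^2)}\Big].$$
The fraction is at least $(5/3-19\delta)/36>0.042$. □

**Lemma A.2.** $E_2\ge-(1-\tau)(\delta\tau+0.01\tau^2)$.

*Proof.* We have $E_2=\frac12\sum_jg_j^2(\tau^j-\tau)=-\tau(1-\tau^2)D(\tau)$, where
$$D(\tau)=\tfrac12\sum_{j\ge3}g_j^2(1+\tau^2+\dots+\tau^{j-3}).$$
Here $D(0)=\frac12(h(1)-h'(0))=\delta$ and $D(1)=\frac14(h'(1)-h(1))<0.0086$. The series has only even powers and non-negative coefficients, so $0\le D(\tau)-\delta\le0.0011\tau^2$. Therefore
$$\tau(1+\tau)D(\tau)\le\delta\tau+\delta\tau^2+0.0022\tau^2\le\delta\tau+0.01\tau^2.\qquad\square$$

**Lemma A.3.** $|E_3|\le0.03\,\tau^2(1-\tau)$.

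*Proof.* For odd $j$ we have $|\tau^j-\tau|\le\frac{j-1}2|\tau|(1-\tau^2)$. Also,
$$\sum_j(j-1)^2g_j^2=h''(1)-h'(1)+h(1)<0.09.$$
Hence $\|\zeta\|_2\le0.15\,|\tau|(1-\tau^2)$.

Fix $t\in(0,1)$ and let $\nu(m)=t^m-(1-t)^m$, so that $\nu(2)=2t-1$. Substituting the definitions of $\alpha^\pm$,
$$2r(t)=\lambda\Big[\nu\big(\tfrac2{1+\tau}\big)-\nu(2)\Big]+(1-\lambda)\frac{1-\tau}{1+\tau}\Big[\nu(2)-\nu\big(\tfrac2{1-\tau}\big)\Big].$$
Both $t^m\ln t$ and $(1-t)^m\ln(1-t)$ lie in $[-1/(em),0]$. Thus $|\nu'(m)|\le1/(em)$, and so $|\nu(m)-\nu(2)|\le|\ln(m/2)|/e$. Moreover,
$$(1+\tau)|\ln(1+\tau)|=|\tau|\int_0^1(1+\ln(1+s\tau))\,ds\le|\tau|(1+\tau/2),$$
and the same holds with $-\tau$ in place of $\tau$. Consequently,
$$(1+\tau)|r(t)|\le\frac{|\tau|}{2e}\big[\lambda(1+\tau/2)+(1-\lambda)(1-\tau/2)\big]\le\frac{1.07}{2e}|\tau|\le0.2\,|\tau|.$$
The lemma follows from $|E_3|\le\|\zeta\|_2\cdot\sup_t|r(t)|$. □

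Adding the three bounds gives $E_1+E_2+E_3\ge\frac23+0.002\,\tau^2(1-\tau)\ge\frac23$, which proves Lemma 3.2.
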